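# On the Number of Linear Regions of Deep Networks at Every Scale

Claude

*Autonomous unpublished manuscript*

## Abstract

Patel and Montúfar express the *local complexity* of a deep ReLU network with noisy biases, the density of its nonlinear locus near the data, as a sum over neurons. We show that their formula is the first-order part of an exact formula for the expected number of regions that meet a ball of any radius. The new formula holds for all weights, feedforward architectures, piecewise linear scalar activations and bias densities. It is a sum over sets of neurons, with an explicit integer multiplicity that records how their boundaries bend. We also prove a sharp bound on this count, with no explicit dependence on depth or dimension, and show that the local ranks bound its degree of growth. Lastly, for ReLU networks at a sign-symmetric initialization, we obtain the expected total count in closed form and the wide-network limit of the local count in every input dimension.

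## 1 Introduction

A network with a piecewise linear activation cuts its input space into polyhedra on which it is affine. The number of these pieces near a data point is a natural measure of how complicated the network is there.

Let $\phi:\mathbb R\to\mathbb R$ be continuous and piecewise linear, with $q\ge1$ breakpoints. Listing the $N$ hidden neurons in order of evaluation, we write the network as
$$
z(y)=Uy+W\phi(v(y)),\qquad v(y)=z(y)-b,\qquad \mathcal N(y)=w^\top\phi(v(y)),\qquad y\in\mathbb R^d, \tag{1}
$$
where $W$ is strictly lower triangular. Skip connections are allowed. A *layered* network has hidden layers of widths $n_1,\dots,n_L$, with connections only between consecutive layers. Until Section 5, the weights are fixed and only the bias vector $b$ is random.

### 1.1 Motivation

Let $\mathcal B$ be the *nonlinear locus*, the set of points near which $\mathcal N$ is not affine, and let $B_r(x)$ be the open ball. For $b\sim N(\beta,\sigma^2I)$ and a data density $p$, Patel and Montúfar (2025) define
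$$
f(x)=\lim_{r\to0}\frac{\mathbb E\,\mathrm{vol}_{d-1}(\mathcal B\cap B_r(x))}{\mathrm{vol}_d(B_r(x))},\qquad \mathbf{LC}=\mathbb E_{x\sim p}f(x).
$$
Their main result (their Theorem 2) concerns layered ReLU networks under a genericity assumption. With $\rho_i$ the density of $b_i$, it reads
$$
\mathbf{LC}\approx\sum_i\mathbb E_{x,b}\big[\|\nabla z_i(x)\|\,\rho_i(z_i(x))\,\mathbf 1\{z_i\text{ is good at }x\}\big]. \tag{2}
$$
Here a neuron is *good* if a path of active neurons joins it to the output.

Formula (2) measures the area of the boundaries between regions. For $d\ge2$ this does not determine the number of regions: $n$ parallel chords cut a disc into $n+1$ pieces, while $n$ crossing chords can produce order $n^2$ pieces. The distinction matters once a neighborhood meets several boundaries, as in the experiments of Humayun et al. (2024).

***Question 1:** Is there an exact formula for the number of regions in a neighborhood of positive size?*

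***Question 2:** How large can this number be, and how do low-rank representations restrict it?*

### 1.2 Contributions

- In Section 3 we answer Question 1 at every radius (Theorem 2). The terms with one neuron give an exact version of (2) that needs no genericity assumption (Corollary 3).
- In Section 4 we prove a sharp upper bound, attained by shallow networks with orthogonal weights (Theorem 4). We then show that the local ranks act as exponents (Theorem 5).
- In Section 5 we count regions at a sign-symmetric initialization, at finite width (Theorem 6) and in the wide limit (Corollary 7).

## 2 Related Works

Hanin and Rolnick (2019a) used the co-area formula to compute expected volumes of the strata of the nonlinear locus, and (2) builds on their argument. For numbers of regions, Hanin and Rolnick (2019b) proved an upper bound $(TN)^d/d!$ per unit volume on large cubes, where $T$ depends on bounds for the gradients and bias densities. Tseran and Montúfar (2021) extended such bounds to maxout networks. Worst-case bounds that use the ranks of the layers appear in Montúfar (2017) and Serra et al. (2018). We know of no earlier analogue of (2) that counts regions exactly for fixed deep weights and $d\ge2$.

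For Gaussian weights, Kogan et al. (2025) and Özkan and Hirsch (2026) found the leading-order number of regions when $d=1$. For $d\ge2$, the latter authors obtain the area of the nonlinear locus. Li (2026) computes finite-width crossing rates of decision boundaries along great circles.

Hanin and Rolnick (2019b) predicted that the total count at initialization is, to leading order, that of a shallow network with as many neurons. Wang (2022) compared some particular architectures. The thesis of Montens (2026) announces a proof, under mild assumptions, of a depth-independent formula conjectured in 2019. We know it only from its abstract, and its method may overlap with Section 5. We therefore claim no priority for the depth-independent value. Section 5 concerns the exact dependence on the layer widths for ReLU, and local counts.

Several of our tools are classical. Sorting by nearest points underlies the Steiner formula (Schneider, 2014), and Kabluchko (2023) applied it to straight hyperplane arrangements. The symmetry argument of Section 5 follows the idea of Wendel (1962). Hanin and Nica (2020) used sign symmetry to study a network's Jacobian at a single input.

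## 3 The Local Number of Regions

### 3.1 Cells and Multiplicities

A *state* is a breakpoint of $\phi$ or one of the $q+1$ complementary open intervals. A *pattern* $\tau=\tau_1\times\dots\times\tau_N$ is a product of states, and its *cell* is $C_\tau=\{y:v(y)\in\tau\}$. Neurons whose state is a breakpoint are *pinned*. We denote their set by $S=S(\tau)$ and write $|\tau|=|S|$.

The letter $s$ always denotes a pattern with no pinned neuron. The nonempty cells $C_s$ are the *activation regions*, or simply *regions*.

**Definition 1 (Local complexity at scale $r$).** Let $R(K)$ be the number of regions that meet $K$. For open convex $K$, let $R^{\rm lin}(K)$ be the number of *linear regions* in $K$, that is, of connected components of $K\setminus\mathcal B$. Set
$$
\Lambda(r)=\mathbb E_{x\sim p}\mathbb E_b\,R(B_r(x)),\qquad \Lambda^{\rm lin}(r)=\mathbb E_{x\sim p}\mathbb E_b\,R^{\rm lin}(B_r(x)).
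$$

Let $D_\tau$ be the diagonal matrix whose $i$th entry is the slope of $\phi$ on $\tau_i$ if $i\notin S$, and $0$ if $i\in S$. Define
$$
T_\tau=(I-WD_\tau)^{-1},\qquad A_\tau=(T_\tau U)_{S,\cdot},\qquad M_\tau=(T_\tau W)_{S,S}.
$$
To *clamp* neuron $j$ at a breakpoint $u_j$ is to replace its output by the constant $\phi(u_j)$. In the network with $S$ clamped, $A_\tau$ is the Jacobian of $z_S$ with respect to the input, and $M_\tau$ is its Jacobian with respect to the clamped outputs.

Let $\alpha_j^-$ and $\alpha_j^+$ be the slopes of $\phi$ to the left and right of $\tau_j$. For ReLU they are $0$ and $1$. The *multiplicity* at $\lambda\in\mathbb R^S$ is
$$
m_\tau(\lambda)=\prod_{j\in S}\Big(\mathbf 1\{\lambda_j<\alpha_j^-(M_\tau^\top\lambda)_j\}+\mathbf 1\{\lambda_j>\alpha_j^+(M_\tau^\top\lambda)_j\}\Big). \tag{3}
$$
It equals $1$ almost everywhere when no pinned neuron feeds into another. In general it is $0$ or a power of $2$, and its mean over directions can be exponentially large in $d$ (Appendix A.2).

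Finally, if $b$ has a Borel density $\rho$, put
$$
\pi_\tau(y)=\int_\tau\rho\big(Uy+W\phi(v)-v\big)\,dv_{S^c}.
$$
This is the density of $v(y)$, integrated over the free coordinates of $\tau$.

### 3.2 An Exact Formula at Every Radius

We prove the following result in Appendix A.3.

**Theorem 2.** *Let the weights be arbitrary and let $b$ have a density. For every $x\in\mathbb R^d$ and $0<r\le\infty$,*
$$
\mathbb E\,R(B_r(x))=1+\sum_{1\le|\tau|\le d}\det(A_\tau A_\tau^\top)\int_{\|A_\tau^\top\lambda\|<r}m_\tau(\lambda)\,\pi_\tau(x+A_\tau^\top\lambda)\,d\lambda . \tag{4}
$$
*Terms with zero determinant are read as zero. The term of $\tau$ is the expected number of regions whose closure has its nearest point to $x$ in $C_\tau\cap B_r(x)$.*

*If the biases are independent with densities $\rho_j$, then*
$$
\Lambda(r)=1+\sum_{(S,u)}\int_{\mathbb R^d}\mathbb E_b\Big[\det(AA^\top)\prod_{j\in S}\rho_j(z_j(y)-u_j)\int_{\|A^\top\lambda\|<r}m(\lambda)\,p(y-A^\top\lambda)\,d\lambda\Big]dy. \tag{5}
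$$
*The sum is over sets $S$ with $1\le|S|\le d$ and breakpoints $u=(u_j)_{j\in S}$. The quantities $z$, $A$ and $m$ are evaluated at $y$ in the network with $S$ clamped at $u$.*

The theorem also counts linear regions of the output. Expanding (3) gives one term for each pattern $s$ adjacent to $\tau$, and keeping only the terms from a chosen family of patterns counts the regions in that family. In a layered ReLU network, call $s$ *live* if every layer has an active neuron. For almost all weights, the live family gives exactly the linear regions on which $\mathcal N$ is not constant (Lemma 9).

### 3.3 Recovering the Local Complexity

Let $\omega_{i,u}(x)$ be the derivative of $\mathcal N(x)$ with respect to the output of neuron $i$, in the network with $i$ clamped at $u$. The terms of (4) with $|\tau|=1$ give the following, proved in Appendix A.4.

**Corollary 3.** *Let $b\sim N(\beta,\sigma^2I)$ and let the weights be arbitrary. Then $f(x)$ exists for every $x$, and*
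$$
f(x)=\sum_{i=1}^N\ \sum_{\text{breakpoints }u}\mathbb E\big[\|\nabla z_i(x)\|\,\rho_i(z_i(x)-u)\,\mathbf 1\{\omega_{i,u}(x)\ne0\}\big]. \tag{6}
$$
*Moreover, $\Lambda^{\rm lin}(r)=1+2r\,\mathbf{LC}+O(r^2)$ as $r\to0$.*

For ReLU and generic weights, $\omega_{i,0}(x)\ne0$ says that neuron $i$ is good in the clamped network. With this reading, (2) is an equality and is the first-order part of Theorem 2. Without clamping, the two sides of (2) can differ (Appendix A.2).

## 4 Sharp Bounds and a Connection to Rank

In this section, assume that the conditional density of $b_i$ given $b_1,\dots,b_{i-1}$ is at most $C_i$. For Gaussian noise, $C_i=1/(\sqrt{2\pi}\sigma)$. Let $G_i=\max_s\|(T_sU)_{i,\cdot}\|$ be the largest possible norm of $\nabla z_i$, and set
$$
t_i=qC_iG_i,\qquad t=\sum_i t_i .
$$
We write $\kappa_k$ for the volume of the unit ball of $\mathbb R^k$, and $e_k$ for the $k$th elementary symmetric polynomial. The next result is proved in Appendix A.5.

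**Theorem 4.** *For every network (1), every $x$ and every $r>0$,*
$$
\mathbb E\,R(B_r(x))\le\sum_{k=0}^N\kappa_k\,r^k\,e_k(t_1,\dots,t_N)\le\exp\big(3(rt)^{2/3}\big). \tag{7}
$$
*The first inequality is an equality for one ReLU layer with orthogonal weight vectors, if the $b_i$ are independent and uniform on intervals of length $1/C_i$ containing $z_i(B_r(x))$. The exponent $2/3$ cannot be lowered, even for Gaussian noise.*

The $t_i$ may depend on the architecture, but once they are fixed, neither depth nor dimension enters (7).

For a layered network, let $\mathbf z_l$ collect the $z_i$ of layer $l$. The *local rank* of this layer on a region is the rank of the Jacobian $J\mathbf z_l$ there. In Theorem 5 of Patel and Montúfar (2025), its expectation enters through a square root. For the number of regions, the local rank is an exponent. Let $V_k$ be the $k$th intrinsic volume. We prove the following in Appendix A.6.

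**Theorem 5.** *Consider a layered network, a compact convex set $K$ and integers $d_1,\dots,d_L\ge0$. The expected number of regions that meet $K$ and satisfy $\operatorname{rank}J\mathbf z_l\le d_l$ for every $l$ is at most*
$$
\sum_S V_{|S|}(K)\prod_{i\in S}t_i. \tag{8}
$$
*The sum is over the sets $S$ that, for every $l$, contain at most $d_l$ neurons from layers $l,\dots,L$. In particular,*
$$
\mathbb E\,R(K)\le\sum_{k=0}^d V_k(K)\,\frac{t^k}{k!}.
$$

Thus (8) has degree at most $d_l$ jointly in the rates $t_i$ of layer $l$ and all later layers, however many there are. The top term of the last bound is $\mathrm{vol}(K)\,t^d/d!$. This is the form found by Hanin and Rolnick (2019b), now with an explicit constant and for convex bodies of any shape and size. The hypotheses differ: they use moment bounds over random weights, whereas we use uniform bounds for fixed weights.

## 5 The Number of Regions at Initialization

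We now consider a fully connected layered ReLU network in which all parameters are random. A *flip* negates the incoming weights, the bias and the outgoing weights of one neuron. We call the initialization *sign-symmetric* if it has a joint density invariant under all flips. Independent entries with even densities are an example.

The *frozen network* of a pattern $s$ is the affine map $v^s(y)=T_s(Uy-b)$. Put $H^s_S=\{y:v_i^s(y)=0\text{ for all }i\in S\}$. The results of this section are proved in Appendices A.7 and A.8.

**Theorem 6.** *Let the initialization be sign-symmetric, and let $s$ be an independent, uniformly random pattern. For every nonempty open convex $K$,*
$$
\mathbb E\,R(K)=\sum_{|S|\le d}\mathbb P(H^s_S\cap K\ne\emptyset). \tag{9}
$$
*In particular, for every such initialization,*
$$
\mathbb E\,R(\mathbb R^d)=\sum_{\substack{0\le k_l\le n_l\\k_1+\dots+k_L\le d}}\ \prod_{l=1}^L\binom{n_l}{k_l}\,\mathbb P\Big(\mathrm{Bin}\big(n_l-k_l,\tfrac12\big)\ge k_{l+1}+\dots+k_L\Big). \tag{10}
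$$
*Moreover,*
$$
0\le\mathbb E\,R(K)-\mathbb E\,R^{\rm lin}(K)\le\Big(\sum_l2^{-n_l}\Big)\sum_{k\le d}\binom Nk. \tag{11}
$$

Replacing the probabilities in (10) by $1$ gives the shallow count $\sum_{k\le d}\binom Nk$. Hence a ReLU network with $L\ge2$ has strictly fewer regions on average than a shallow one with as many neurons. For $d=1$,
$$
\mathbb E\,R(\mathbb R)=1+\sum_{l=1}^L n_l\prod_{j<l}(1-2^{-n_j}).
$$
At constant width $n$, this increases to the finite limit $1+n2^n$ as the depth grows.

Formula (9) also extends the region count of Özkan and Hirsch (2026) from $d=1$ to every $d$.

**Corollary 7.** *Let all parameters be independent nondegenerate centered Gaussians. Let the weights of layer $1$ have variance $\gamma_1$, those of layer $l\ge2$ variance $\gamma_l/n_{l-1}$, and the biases of layer $l$ variance $\sigma_l^2$. Fix $d$ and $L$, and let $N\to\infty$ with $n_l/N\to\nu_l>0$.*

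*Put $\eta_l=\sum_{j\le l}2^{j-1}\sigma_j^2/(\gamma_1\cdots\gamma_j)$. Let $H_1,\dots,H_d$ be independent copies of the hyperplane $\{y:\langle\xi,y\rangle=\sqrt{\eta_l}\,\xi_0\}$, where $(\xi,\xi_0)$ is standard Gaussian and $l$ is drawn independently from $\nu$. Then, for every nonempty open convex $K$,*
$$
\lim\frac{\mathbb E\,R(K)}{N^d}=\lim\frac{\mathbb E\,R^{\rm lin}(K)}{N^d}=\frac1{d!}\,\mathbb P(H_1\cap\dots\cap H_d\subset K).
$$

## 6 Conclusions and Future Work

**Summary.** Local complexity is half the slope at radius zero of the expected number of linear regions near the data. We counted regions exactly at every radius, bounded the count sharply, and showed that low local rank lowers the degree of the bound. At a sign-symmetric initialization, the expected total count has a closed form.

**Limitations and future research.** The number of terms in (5) is of order $N^d$, and we give no efficient estimator in high dimension. At positive radius, our exact formulas count activation regions and, for generic layered ReLU weights, nonconstant linear regions. They do not track how regions of constant output merge. Maxout units are not covered. It would be useful to replace the uniform gradient bounds of Section 4 by averages over the data, and to follow $\Lambda(r)$ during training.

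## Appendix A: Proofs of the Main Results

### A.1 Notation and Setup

On a pattern $\tau$ we have $\phi(v)=D_\tau v+c_\tau$ for a constant vector $c_\tau$. Define the frozen network
$$
v^\tau(y)=T_\tau(Uy+Wc_\tau-b).
$$
The matrix $T_\tau$ is lower triangular with unit diagonal. The triangular systems $v=Uy+W\phi(v)-b$ and $v=Uy+W(D_\tau v+c_\tau)-b$ have the unique solutions $v(y)$ and $v^\tau(y)$. Their right-hand sides agree on the closure $\bar\tau$. Therefore
$$
v(y)\in\bar\tau\iff v^\tau(y)\in\bar\tau,\quad\text{and in that case } v(y)=v^\tau(y). \tag{12}
$$
We call $s$ *adjacent* to $\tau$ if $\tau\subset\bar s$. Such an $s$ is obtained by choosing the left or right interval for each pinned neuron.

**Lemma 8.** *For Lebesgue-almost every $b$, every nonempty cell $C_\tau$ has $\operatorname{rank}A_\tau=|\tau|$. It is then relatively open in an affine subspace of codimension $|\tau|$.*

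*Proof.* By (12), a point $y\in C_\tau$ satisfies $A_\tau y=(T_\tau b)_S+\text{const}$. The map $b\mapsto(T_\tau b)_S$ is onto. If $A_\tau$ is not onto, solvability confines $b$ to a proper affine subspace. There are finitely many patterns, and the remaining conditions defining $C_\tau$ are strict affine inequalities. ∎

From now on we assume that $b$ is as in Lemma 8. The union of the regions is then dense. For open convex $K$, each component of $K\setminus\mathcal B$ meets some region, and each nonempty convex set $C_s\cap K$ lies in one component. Thus $R^{\rm lin}(K)\le R(K)$.

The next lemma is a standard genericity argument; compare Hanin and Rolnick (2019b).

**Lemma 9.** *In a fully connected layered ReLU network with almost any weights, the live regions meeting an open convex set $K$ correspond bijectively to the components of $K\setminus\mathcal B$ on which $\mathcal N$ is not constant.*

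*Proof.* On $C_s$, each coordinate of $\nabla\mathcal N$ is a sum of products of weights over input-to-output paths of active neurons. This polynomial vanishes if $s$ is not live. If $s$ is live, every active neuron lies on such a path, so the polynomial is nonzero and determines $s$. For almost all weights, the live patterns therefore have distinct nonzero gradients. The gradient is constant on each component, and the claim follows from the observations before the lemma. ∎

### A.2 Illustrative Examples

In both examples $\phi$ is ReLU.

**The effect of clamping.** Let $\mathcal N(y)=\phi(\phi(y-b_1)-b_2)$ with independent standard Gaussian biases, and take $x=0$. By (6), the first neuron contributes $\rho_1(0)\,\mathbb P(b_2<0)=\frac12\rho_1(0)$ to $f(0)$. Testing goodness in the unclamped network would give $\rho_1(0)\,\mathbb P(b_2<\phi(-b_1))=\frac58\rho_1(0)$.

**The effect of multiplicity.** Let $v_j=y_j-b_j$ for $j<d$, and let $v_d=y_d+c\sum_{j<d}\phi(v_j)-b_d$. When all neurons are pinned, $A_\tau=I$ and, almost everywhere,
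$$
m_\tau(\lambda)=\prod_{j<d}\big(\mathbf 1\{\lambda_j<0\}+\mathbf 1\{\lambda_j>c\lambda_d\}\big).
$$
As $c\to\infty$, its mean over the unit sphere tends to $\frac12\big[(1/2)^{d-1}+(3/2)^{d-1}\big]$.

To check the count by hand, take $d=2$, $b=0$ and a generic point $x=-\lambda$. One region contains $x$. One has its nearest point on $\{v_1=0\}$ away from the origin. The two rays of $\{v_2=0\}$ account for $\mathbf 1\{\lambda_1>0\}+\mathbf 1\{\lambda_1<c\lambda_2\}$ regions. Adding $m_\tau(\lambda)$ for the origin always gives the correct total, $4$.

### A.3 Proof of Theorem 2

We assign each region to its nearest point to $x$, find how many regions share that point, and then change variables in $b$.

**Step 1: gradients next to a cell.** Let $s$ be adjacent to $\tau$, and let $\Delta$ be the $S\times S$ block of $D_s$. The matrix $D_s-D_\tau$ equals $\Delta$ on this block and vanishes elsewhere. Multiply the resolvent identity
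$$
T_s=T_\tau+T_\tau W(D_s-D_\tau)T_s
$$
by $U$ and take the rows in $S$. For $G=(T_sU)_{S,\cdot}$ this gives $G=A_\tau+M_\tau\Delta G$. Since $M_\tau$ is strictly lower triangular,
$$
G=(I-M_\tau\Delta)^{-1}A_\tau. \tag{13}
$$

**Step 2: nearest points.** By (12), the closed polyhedron $P_s=\{y:v^s(y)\in\bar s\}$ is the disjoint union of the cells $C_\tau$ with $\tau\subset\bar s$. At $y\in C_\tau$, its active constraints are indexed by $S$, and their gradients are, up to sign, the rows of $G$. These rows are independent by (13) and Lemma 8. An arbitrarily small move can thus make all the constraints strict, so $P_s=\overline{C_s}$.

It follows that a region $C_s$ meets $B_r(x)$ exactly when the unique nearest point of $P_s$ to $x$ lies in $B_r(x)$. Let $X_\tau$ count the regions whose nearest point lies in $C_\tau\cap B_r(x)$. Then
$$
R(B_r(x))=\sum_\tau X_\tau .
$$
Almost surely no neuron is pinned at $x$, so the terms with $|\tau|=0$ add up to $1$. Terms with $\operatorname{rank}A_\tau<|\tau|$ vanish by Lemma 8. Fix a pattern with $\operatorname{rank}A_\tau=|\tau|\ge1$.

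**Step 3: the multiplicity.** By the Karush–Kuhn–Tucker conditions, $y\in C_\tau$ is the nearest point of $P_s$ if and only if $y-x=G^\top\mu$, where $\mu_j\ge0$ when $s_j$ lies to the right of $\tau_j$ and $\mu_j\le0$ when it lies to the left. By (13), this equation is equivalent to
$$
y=x+A_\tau^\top\lambda,\qquad \mu=\lambda-\Delta M_\tau^\top\lambda .
$$
The vector $\lambda$ does not depend on $s$. The coordinate $\mu_j=\lambda_j-\alpha_j^\pm(M_\tau^\top\lambda)_j$ depends on $s$ only through $s_j$.

The sign conditions therefore decouple over $j\in S$. The number of adjacent patterns that satisfy them is the product (3), provided no $\mu_j$ vanishes for any adjacent $s$. This proviso excludes only a null set of $\lambda$, because each matrix $I-\Delta M_\tau^\top$ is invertible.

**Step 4: change of variables.** Fix $v_S$ at the breakpoints $\tau_S$, and consider the affine map $\Psi:\mathbb R^S\times\mathbb R^{S^c}\to\mathbb R^N$ given by
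$$
\Psi(\lambda,v_{S^c})=U(x+A_\tau^\top\lambda)+W(D_\tau v+c_\tau)-v .
$$
We have $T_\tau\Psi=T_\tau UA_\tau^\top\lambda-v+\text{const}$. The derivative of this expression is block triangular, with diagonal blocks $A_\tau A_\tau^\top$ and $-I$. Since $\det T_\tau=1$, the map $\Psi$ is a bijection whose Jacobian has absolute value $\det(A_\tau A_\tau^\top)$.

Write $b=\Psi(\lambda,v_{S^c})$. By (12), the cell $C_\tau$ meets $x+\operatorname{im}A_\tau^\top$ if and only if $v\in\tau$. The intersection is then the single point $x+A_\tau^\top\lambda$. By Step 3, for almost every $b$,
$$
X_\tau=m_\tau(\lambda)\,\mathbf 1\{v\in\tau\}\,\mathbf 1\{\|A_\tau^\top\lambda\|<r\}.
$$
Integrating against $\rho(b)\,db$ in the coordinates $(\lambda,v_{S^c})$ gives the term of $\tau$ in (4). The same argument applies to each adjacent $s$ separately, which justifies restricting the count to a family of patterns.

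**Step 5: independent biases.** Fix $y$ and $v_S=u$, and let $b=Uy+W\phi(v)-v$. The map $v_{S^c}\mapsto b_{S^c}$ is a triangular piecewise affine bijection that preserves Lebesgue measure. Its inverse is the evaluation of the clamped network. Also $b_j=z_j(y)-u_j$ for $j\in S$. For a pattern with pinned set $S$ and $\tau_S=u$, we obtain
$$
\pi_\tau(y)=\mathbb E\Big[\prod_{j\in S}\rho_j(z_j(y)-u_j)\,\mathbf 1\{v_i(y)\in\tau_i\text{ for all }i\notin S\}\Big], \tag{14}
$$
where $z$ and $v$ are evaluated in the clamped network.

Integrate (4) against $p(x)\,dx$, substitute $y=x+A_\tau^\top\lambda$, and insert (14). For fixed $(S,u)$ and $y$, the events in (14) partition the sample space up to a null set. Summing over them gives (5). All integrands are nonnegative, so Tonelli's theorem justifies each exchange. ∎

### A.4 Proof of Corollary 3

**Visible facets.** Let $\tau$ pin only neuron $i$, at the breakpoint $u$, and let $a_\tau$ be the single row of $A_\tau$. Near a point of $C_\tau$, the other neurons keep their states and $v_i$ is affine with gradient $a_\tau\ne0$. There,
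$$
\mathcal N(y)=\text{(affine function)}+\omega_\tau\,\phi(v_i(y)),\qquad \omega_\tau=\big(w^\top(I-D_\tau W)^{-1}\big)_i .
$$
Hence $C_\tau\subset\mathcal B$ if $\omega_\tau\ne0$, and $C_\tau\cap\mathcal B=\emptyset$ otherwise. Let $\mathcal V$ be the set of patterns with $|\tau|=1$, $a_\tau\neq0$ and $\omega_\tau\ne0$. By Lemma 8, $\mathcal B$ agrees with $\bigcup_{\tau\in\mathcal V}C_\tau$ outside cells of codimension at least two.

**The density.** We use the co-area argument of Hanin and Rolnick (2019a) and Patel and Montúfar (2025), one cell at a time. For $j\ne i$, the function $v_j^\tau$ does not depend on $b_i$. Also $v_i^\tau=\zeta-b_i$, where $\zeta$ is affine with gradient $a_\tau$ and does not depend on $b_i$. Integrating over the parallel level sets of $\zeta$ gives, for a Borel set $E$,
$$
\mathbb E_{b_i}\mathrm{vol}_{d-1}(C_\tau\cap E)=\|a_\tau\|\int_E\rho_i(\zeta(y)-u)\,\mathbf 1\{v_j^\tau(y)\in\tau_j\text{ for all }j\ne i\}\,dy .
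$$
By (14), and (12) applied to the clamped network, the full expectation is $\|a_\tau\|\int_E\pi_\tau$.

The function $\pi_\tau$ is globally Lipschitz. Indeed, up to a constant factor, it integrates the Gaussian density $\rho$ over a subset of a hyperplane translated by $Uy$, and the integrals of $\|\nabla\rho\|$ over hyperplanes are uniformly bounded. So $f$ exists everywhere, and
$$
f(x)=\sum_{\tau\in\mathcal V}\|a_\tau\|\,\pi_\tau(x).
$$
On the event in (14), $a_\tau=\nabla z_i(x)$ and $\omega_\tau=\omega_{i,u}(x)$. This proves (6).

**The expansion.** If neuron $i$ is pinned somewhere in $B_r(x)$, then $v_i(x)$ is within $G_ir$ of a breakpoint. Given the earlier biases, this has probability $O(r)$. Thus, outside an event of probability $O(r^2)$, at most one neuron is pinned anywhere in the ball. For small $r$, it can reach only one breakpoint there.

Outside that event, the ball either lies in one region or is cut in two by a single cell $C_\tau$. In both cases,
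$$
R^{\rm lin}(B_r(x))=1+\sum_{\tau\in\mathcal V}X_\tau .
$$
Both sides are always at most $1+(q+1)^N$, so their expectations differ by $O(r^2)$. When $|\tau|=1$ we have $M_\tau=0$, and Theorem 2 gives
$$
\mathbb EX_\tau=\|a_\tau\|\int_{-r}^r\pi_\tau\Big(x+h\frac{a_\tau}{\|a_\tau\|}\Big)dh=2r\|a_\tau\|\pi_\tau(x)+O(r^2).
$$
All error terms are uniform in $x$. Summing over $\mathcal V$ and averaging over $x\sim p$ finishes the proof. ∎

### A.5 Proof of Theorem 4

**A recursion.** Fix open states $s_1,\dots,s_i$ and biases $b_1,\dots,b_i$. For a compact convex set $P$, let $\Phi_i(P)$ be the conditional expected number of completions $(s_{i+1},\dots,s_N)$ such that some $y\in P$ has $v_j^s(y)\in\bar s_j$ for all $j>i$. Then $\Phi_N(P)=\mathbf 1\{P\ne\emptyset\}$, and $\mathbb ER(P)\le\Phi_0(P)$ by (12).

Given the data before neuron $i$, we have $v_i^s(y)=\langle a,y\rangle+c-b_i$ with $a,c$ fixed and $\|a\|\le G_i$. For an open state $I$, put $P_I=\{y\in P:v_i^s(y)\in\bar I\}$. Then
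$$
\Phi_{i-1}(P)=\mathbb E_{b_i}\sum_I\Phi_i(P_I), \tag{15}
$$
where the term for $I$ has $s_i=I$. All bounds below are uniform in the fixed data.

**The upper bound.** We show by downward induction on $i$ that, if $P$ lies in a closed ball of radius $\varrho$ with any center $o$, then
$$
\Phi_i(P)\le g_i(\varrho):=\sum_k\kappa_k\varrho^ke_k(t_{i+1},\dots,t_N).
$$
This holds for $i=N$. If $a=0$ in (15), then almost surely at most one $P_I$ is nonempty, and the induction step is immediate.

Suppose $a\ne0$. The slab that contains $o$ contributes at most $g_i(\varrho)$. Match each of the other $q$ slabs with its boundary hyperplane nearest to $o$. This uses each breakpoint once. Let $h$ be the signed distance from $o$ to the hyperplane of a given breakpoint. It has conditional density at most $C_i\|a\|$.

The matched piece lies in the cap of the ball beyond that hyperplane. The cap is empty if $|h|>\varrho$. Otherwise, let $o'$ be the projection of $o$ onto the hyperplane. Every point $y$ of the cap satisfies $\langle y-o',o'-o\rangle\ge0$, and hence $\|y-o'\|^2\le\varrho^2-h^2$. It follows that
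$$
\Phi_{i-1}(P)\le g_i(\varrho)+t_i\int_{-\varrho}^{\varrho}g_i\big(\sqrt{\varrho^2-h^2}\big)\,dh=g_{i-1}(\varrho).
$$
The last equality uses $\int_{-\varrho}^\varrho\kappa_k(\varrho^2-h^2)^{k/2}dh=\kappa_{k+1}\varrho^{k+1}$. The bound for $\Phi_0$ is the first inequality in (7).

For $\eta>0$, the integral defining the Gamma function gives $\Gamma(k/2+1)\ge\eta^{k/2}e^{-\eta}$. Hence $\kappa_k\le e^\eta(\pi/\eta)^{k/2}$. Since $e_k(t_1,\dots,t_N)\le t^k/k!$, the sum in (7) is at most $\exp(\eta+rt\sqrt{\pi/\eta})$. For $t>0$, take $\eta=(rt)^{2/3}$ and use $1+\sqrt\pi<3$. The case $t=0$ is trivial.

**Sharpness.** For one layer with orthogonal weight vectors, $m_\tau=1$ almost everywhere and $A_\tau$ depends only on $S$. With the stated uniform biases, the functions $\pi_\tau$ with pinned set $S$ add up to $\prod_{i\in S}C_i$ on the ball, by (14). Their terms in (4) thus add up to $\kappa_{|S|}r^{|S|}\prod_{i\in S}t_i$, which proves equality.

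Now take $d=N$, standard Gaussian noise centered at $z_i(x)$, and orthogonal weight vectors of length $\sqrt{2\pi}\,t/N$. Then $t_i=t/N$, and $\rho_i(z_i(y))\to1/\sqrt{2\pi}$ uniformly on the ball as $N\to\infty$. The terms of (4) with $|\tau|=k$ therefore have limiting sum $\kappa_k(rt)^k/k!$.

An inscribed cube shows that $\kappa_k\ge(2/\sqrt k)^k$, and $k!\le k^k$. For $rt\ge1$ and $k=\lfloor(rt)^{2/3}\rfloor$, the limiting sum is thus at least $2^k$. ∎

### A.6 Proof of Theorem 5

We use two standard facts about intrinsic volumes of compact convex sets, with $V_k(\emptyset)=0$.

1. They are invariant under rigid motions and independent of the ambient space. They vanish on sets of dimension below $k$, and $V_0=1$ on nonempty sets. If a hyperplane $H$ cuts $P$ into closed pieces $P^\pm$, then $V_k(P^+)+V_k(P^-)=V_k(P)+V_k(P\cap H)$ (Schneider, 2014).
2. For a $k\times d$ standard Gaussian matrix $Z$, we have $\mathbb E\,\mathrm{vol}_k(ZP)=c_kV_k(P)$. Here $c_k=\prod_{j=1}^k\mathbb E\chi_j$, and $\chi_j$ is the norm of a standard Gaussian vector in $\mathbb R^j$ (Tsirelson, 1986).

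The projection inequality in the next lemma is known (Paouris and Pivovarov, 2013). One argument proves both parts.

**Lemma 10.** *Let $P$ be compact and convex, $e$ a unit vector, $\Pi$ an orthogonal projection, and $k\ge1$. Then*
$$
\int_{\mathbb R}V_{k-1}\big(P\cap\{\langle e,y\rangle=h\}\big)\,dh\le V_k(P),\qquad V_k(\Pi P)\le V_k(P).
$$

*Proof.* We may assume $k\le d$. By iteration, it suffices to treat the projection $\Pi$ onto $e^\perp$.

The vector $Ze$ is independent of $Z\Pi$. Conditionally on $Ze$, apply an orthogonal map of $\mathbb R^k$ that sends $Ze$ to the positive first axis. This preserves volume and the law of $Z\Pi$. We may therefore replace $Z$ by the matrix with first row $\chi_ke+g$ and remaining rows $Z_0$. Here $g$ and the rows of $Z_0$ are standard Gaussian in $e^\perp$, and they and $\chi_k$ are independent.

For fixed $Z_0$, set
$$
F(a)=\mathrm{vol}_k\{(\langle a,y\rangle,Z_0y):y\in P\}.
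$$
By Fubini's theorem, $F(a)$ is the integral over $\zeta\in Z_0P$ of $\max\langle a,\cdot\rangle-\min\langle a,\cdot\rangle$ on the fiber $P\cap Z_0^{-1}(\zeta)$. So $F$ is a seminorm, and
$$
\tfrac12\big[F(\chi_ke+g)+F(\chi_ke-g)\big]\ge\max\{\chi_kF(e),\,F(g)\}.
$$
By the symmetry of $g$, the left side has expectation $c_kV_k(P)$. Fact 2 in $e^\perp$ gives $\mathbb EF(g)=c_kV_k(\Pi P)$. Slicing along the first coordinate gives
$$
\mathbb EF(e)=c_{k-1}\int_{\mathbb R} V_{k-1}\big(P\cap\{\langle e,y\rangle=h\}\big)\,dh.
$$
Both claims follow, since $c_k=c_{k-1}\mathbb E\chi_k$. ∎

*Proof of Theorem 5.* Order the neurons by layer. Define $\Phi_i$ as in A.5, but count only completions for which the whole pattern satisfies the rank conditions. Recursion (15) still holds.

Let $\mathcal S_i$ consist of the sets $S\subset\{i+1,\dots,N\}$ that satisfy the constraint in (8) for every layer whose first neuron has index greater than $i$. We prove by downward induction that, for all compact convex $P$,
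$$
\Phi_i(P)\le\sum_{S\in\mathcal S_i}V_{|S|}(P)\prod_{j\in S}t_j. \tag{16}
$$
This is clear for $i=N$. In the setting of (15), Fact 1 and Lemma 10 give
$$
\mathbb E_{b_i}\sum_IV_k(P_I)=V_k(P)+\sum_{\text{breakpoints }u}\mathbb E_{b_i}V_k\big(P\cap\{v_i^s=u\}\big)\le V_k(P)+t_iV_{k+1}(P).
$$
This also holds when $a=0$, since the slices are then almost surely empty. Consequently, $\Phi_{i-1}(P)$ is bounded by the sum in (16) taken over all $S$ and $S\cup\{i\}$ with $S\in\mathcal S_i$. If $i$ is not the first neuron of a layer, this completes the step.

Suppose that $i$ is the first neuron of layer $l$. The Jacobian $J$ of that layer is determined by $s_1,\dots,s_{i-1}$. If $\operatorname{rank}J>d_l$, then $\Phi_{i-1}=0$. Otherwise, let $\Pi$ project onto the row space of $J$. All $v_j^s$ with $j\ge i$ depend on $y$ only through $Jy$, so $\Phi_{i-1}(P)=\Phi_{i-1}(\Pi P)$.

Apply the bound just obtained to $\Pi P$. Its terms with $|S|>d_l$ vanish. In the other terms, Lemma 10 lets us replace $\Pi P$ by $P$. This proves (16) for $i-1$.

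The case $i=0$ is (8). For the last assertion of the theorem, take every $d_l=d$ and use $e_k(t_1,\dots,t_N)\le t^k/k!$. ∎

### A.7 Proof of Theorem 6

**Symmetry.** Identify $s$ with a sign vector. By (12), $C_s=\{y:\operatorname{sgn}v^s(y)=s\}$. A composition of flips acts by
$$
(U,W,b)\mapsto(EU,EWE,Eb)
$$
for a diagonal sign matrix $E$. Since $E$ commutes with $D_s$, this sends $v^s$ to $Ev^s$.

For fixed $s$, the set $C_s$ therefore has the same law as $\{y:\operatorname{sgn}v^s(y)=s'\}$ for every sign vector $s'$. Let $Q_s(K)$ be the number of sign vectors in $\{\pm\}^N$ taken by $v^s$ on $K$. Averaging over $s'$ gives
$$
\mathbb P(C_s\cap K\ne\emptyset)=2^{-N}\,\mathbb EQ_s(K). \tag{17}
$$

**Counting chambers.** As in Lemma 8, almost surely $H_S^s$ is nonempty only if the gradients of the $v_i^s$, $i\in S$, are independent. Under this condition,
$$
Q_s(K)=\#\{S:H^s_S\cap K\ne\emptyset\}.
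$$
This is a case of Zaslavsky's (1975) theorem and follows by induction on $N$. Adding the last hyperplane $H$ raises the left side by the number of chambers that the other hyperplanes cut out of $H\cap K$. The restrictions to $H$ inherit the independence condition, so this is the number of sets on the right that contain the last index. Summing (17) over $s$ proves (9).

**The whole space.** For $K=\mathbb R^d$, we must decide when the gradients indexed by $S$ are independent. Let $k_l$ be the number of neurons of $S$ in layer $l$, and let $\mathcal A_l$ be the set of neurons of that layer that are active in $s$. We claim that, for almost all weights, independence holds exactly when
$$
|S|\le d\quad\text{and}\quad|\mathcal A_l\setminus S|\ge k_{l+1}+\dots+k_L\ \text{ for all }l. \tag{18}
$$

For necessity, the gradients of the neurons in $S\cap\mathcal A_l$ and of all neurons in later layers lie in the span of the gradients indexed by $\mathcal A_l$. Independence forces $|S\cap\mathcal A_l|+k_{l+1}+\dots+k_L\le|\mathcal A_l|$.

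For sufficiency, (18) lets us give each $j\in S$ its own input coordinate and, in every earlier layer $l$, its own neuron of $\mathcal A_l\setminus S$. Put weight $1$ along these disjoint paths and $0$ elsewhere. The gradients indexed by $S$ are then distinct coordinate vectors. Their Gram determinant is thus a nonzero polynomial in the weights, and so it is almost surely nonzero.

For uniform $s$, the numbers $|\mathcal A_l\setminus S|$ are independent with laws $\mathrm{Bin}(n_l-k_l,\frac12)$. Summing the probability of (18) over $S$ proves (10).

**Linear regions.** By Lemma 9, $R(K)-R^{\rm lin}(K)$ lies between $0$ and the number of regions meeting $K$ that are not live. The fraction of patterns that are not live is at most $\sum_l2^{-n_l}$, and $Q_s(K)\le\sum_{k\le d}\binom Nk$. Summing (17) over these patterns proves (11). ∎

### A.8 Proof of Corollary 7

The terms of (9) with $|S|<d$ contribute $O(N^{d-1})$. For $|S|=d$, the probability in (9) depends on $S$ only through its numbers of neurons in each layer.

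Let $\psi_i\in\mathbb R^{d+1}$ consist of the gradient and the constant term of $v_i^s$. Given $s$ and the earlier layers, the vectors $\psi_i$ of layer $l$ are independent with law $N(0,\Sigma_l)$. Here $\Sigma_1=\operatorname{diag}(\gamma_1I_d,\sigma_1^2)$ and
$$
\Sigma_l=\frac{\gamma_l}{n_{l-1}}\sum_{j\in\mathcal A_{l-1}}\psi_j\psi_j^\top+\operatorname{diag}(0,\sigma_l^2).
$$
We may realize them as $\psi_i=\Sigma_l^{1/2}\zeta_i$, where the $\zeta_i$ are independent standard Gaussian vectors, independent of $s$. By the law of large numbers, $n_l^{-1}\sum_{j\in\mathcal A_l}\zeta_j\zeta_j^\top\to\frac12I$. Induction on $l$ gives
$$
\Sigma_l\to2^{1-l}\gamma_1\cdots\gamma_l\,\operatorname{diag}(I_d,\eta_l)\quad\text{in probability}.
$$

Hence any $d$ distinct vectors $\psi_i$ from prescribed layers converge jointly in law to independent Gaussian vectors with these covariances. The limiting hyperplanes meet almost surely in one point, which depends continuously on their coefficients. Given their normals, this point is a nondegenerate Gaussian vector, so it almost surely avoids the null set $\partial K$. The probabilities in (9) therefore converge to the corresponding probabilities for the limiting hyperplanes.

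There are $(1+o(1))N^d/d!$ sets $S$ of size $d$. The layers of a uniformly random one, listed in random order, converge in law to $d$ independent draws from $\nu$. This gives the limit for $R$, and (11) transfers it to $R^{\rm lin}$. ∎
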